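# Sharp Convergence Factors of Anderson(1) and EDIIS(1) for Nonsmooth Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Anderson(1) and EDIIS(1), without smoothing or safeguards, on the composite max fixed point problem with contraction factor $c$. We determine the best one-step q-factor $\rho(c)$ that is valid on a neighborhood independent of the box. It equals $c/(1-c)$ for $c\ge(3-\sqrt5)/2$, behaves like $2c/\sqrt3$ for small $c$, and is always smaller than the factor $(2c-c^2)/(1-c)$ of Bian and Chen. It gives q-linear convergence for all $c<1/2$. For larger $c$ we prove two further results. Anderson(1) is r-linearly convergent for $c<3/4$, which exceeds the sharp threshold $0.679\ldots$ for general contractions. EDIIS(1) satisfies the optimal bound $\|F(u_k)\|\le c^k\|F(u_0)\|$ from every initial point, for every contraction with $1/2\le c<1$. The previously known global factor was $\sqrt c$.

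## 1. Introduction

This paper concerns the convergence rates of Anderson(1) and EDIIS(1) for the problem
$$u=G(u):=H(P_\Omega(Q(u))).\tag{1.1}$$
Here $Q:\mathbb R^n\to\mathbb R^l$ and $H:\mathbb R^l\to\mathbb R^n$ are smooth, and $P_\Omega$ is the projection onto a possibly unbounded box $\Omega=\{w:\underline w\le w\le\overline w\}$. Following Bian and Chen [2], we call (1.1) the composite max fixed point problem. It covers box constrained minimax problems, complementarity problems and discretized nonsmooth elliptic equations.

Anderson acceleration [1] replaces the Picard step $u_{k+1}=G(u_k)$ by a combination of recent values of $G$. EDIIS [5, 7] requires the combination to be convex. We write
$$F(u)=G(u)-u,\qquad G_k=G(u_k),\qquad F_k=F(u_k),\qquad r_k=\|F_k\|,$$
where the norm is Euclidean.

**Algorithm 1.1 (Anderson(1) and EDIIS(1)).** Choose $u_0$ and $u_1$. For $k=1,2,\ldots$:

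1. Let $\alpha_k$ minimize $\|(1-\alpha)F_k+\alpha F_{k-1}\|$, over $\alpha\in\mathbb R$ for Anderson(1) and over $\alpha\in[0,1]$ for EDIIS(1). If $F_k=F_{k-1}$, take $\alpha_k=0$.
2. Set $u_{k+1}=(1-\alpha_k)G_k+\alpha_kG_{k-1}$.

We call the usual choice $u_1=G(u_0)$ the *standard start*.

Suppose that $G$ is a contraction with factor $c$ and fixed point $u^*$. For smooth $G$, Toth and Kelley [11] proved local q-linear convergence of Anderson(1) with any factor in $(\frac{3c-c^2}{1-c},1)$. Bian, Chen and Kelley [3] obtained the factor $\frac{3c-c^2}{1-c}$ without differentiability. For (1.1), Bian and Chen [2, Theorem 2.1] lowered it to any number in $(\frac{2c-c^2}{1-c},1)$, and showed that the same holds for EDIIS(1). Their theorem requires $c<(3-\sqrt5)/2\approx0.382$. Chen and Kelley [5] proved that EDIIS(1) converges globally with r-factor $\sqrt c$.

Recently, Quartz, Liu and De Sterck [10] proved global r-linear convergence of Anderson(1) for all contractions with $c<(3+2\sqrt5)/11\approx0.679$, and showed that this threshold is sharp. Their analysis also contains the one-step bound $r_{k+1}\le\frac{2c}{1-c}r_k$. Other results for nonsmooth problems smooth the mapping [2, 9], rely on identification of an active manifold [8], or combine a safeguard with differentiability at $u^*$ [4].

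Our results concern the unmodified Algorithm 1.1.

- In section 2 we replace the factor of [2] by a smaller factor $\rho(c)$, extend q-linear convergence to $c<1/2$, and prove that $\rho(c)$ is sharp.
- In section 3.1 we prove r-linear convergence of Anderson(1) for (1.1) when $c<3/4$. The convergence is global if $H$ and $Q$ are affine.
- In section 3.2 we improve the global factor of EDIIS(1) from $\sqrt c$ to the optimal value $c$, for every contraction with $1/2\le c<1$.

Section 4 contains applications and examples that delimit these results.

Several ingredients come from earlier work. The splitting of $G$ into smooth and nonsmooth parts is from [3], and the observation that the nonsmooth part of (1.1) has Lipschitz constant about $c/2$ is from [2]. The step estimates (2.3) and (3.2), the use of identity (3.1) for Anderson steps, and the device of following the smaller of two consecutive residuals appear in [10]. Lemma 2.3 uses a quadratic certificate in the spirit of performance estimation [6].

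## 2. Sharp q-linear convergence of Anderson(1) and EDIIS(1)

We use the setting of [2], with a convex domain. The closed ball of radius $\delta$ about $u^*$ is denoted by $\mathcal B(\delta,u^*)$.

**Assumption 2.1.** The set $D\subseteq\mathbb R^n$ is closed and convex, $G(D)\subseteq D$, and the following hold.

1. On an open set containing $D$, $Q$ and $Q'$ are Lipschitz with constants $c_Q$ and $L_Q$.
2. On an open set containing $\Omega$, $H$ and $H'$ are Lipschitz with constants $c_H$ and $L_H$.
3. $c:=c_Hc_Q\in(0,1)$, and $u^*$ lies in the interior of $D$.

Put
$$B=H'(P_\Omega(Q(u^*))),\qquad C=Q'(u^*),\qquad L=c_HL_Q+c_Q^2L_H.$$

To describe one step of either method, let
$$h_k=(1-\alpha_k)F_k+\alpha_kF_{k-1},\qquad p_k=F_k-h_k,$$
$$d_k=\alpha_k(u_{k-1}-u_k),\qquad e_k=\alpha_k(G_{k-1}-G_k).$$
Then
$$p_k=d_k-e_k,\qquad u_{k+1}-u_k=F_k+e_k=d_k+h_k,\qquad F_{k+1}=G_{k+1}-G_k-e_k.\tag{2.1}$$
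Since $h_k$ is the point of least norm in a convex set containing $F_k$,
$$h_k^Tp_k\ge0,\qquad \|h_k\|^2+\|p_k\|^2\le r_k^2.\tag{2.2}$$
Both relations are equalities for Anderson(1).

If $u_{k-1},u_k\in D$, then $\|e_k\|\le c\|d_k\|$ and $(1-c)\|u_k-u^*\|\le r_k\le(1+c)\|u_k-u^*\|$. Hence (2.1) and (2.2) give
$$\|d_k\|,\ \|u_{k+1}-u_k\|\le\frac{r_k}{1-c},\qquad \|u_{k+1}-u^*\|\le\frac{2c\,r_k}{1-c},\qquad r_{k+1}\le\frac{2c\,r_k}{1-c},\tag{2.3}$$
where the last inequality requires $u_{k+1}\in D$.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $u,v\in\mathcal B(\delta,u^*)\subseteq D$. There is a diagonal matrix $\Lambda$ with entries in $[0,1]$ such that*
$$\|G(u)-G(v)-B\Lambda C(u-v)\|\le L\delta\|u-v\|.$$

*Proof.* Each component of $P_\Omega$ is a nondecreasing 1-Lipschitz function of one variable. Thus $P_\Omega(Q(u))-P_\Omega(Q(v))=\Lambda(Q(u)-Q(v))$ for such a matrix $\Lambda$. Averaging $H'$ and $Q'$ over the relevant segments gives $G(u)-G(v)=\tilde B\Lambda\tilde C(u-v)$, where
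$$\|\tilde B-B\|\le L_Hc_Q\delta,\qquad\|\tilde C-C\|\le L_Q\delta,\qquad\|\tilde C\|\le c_Q.$$
Therefore $\|\tilde B\Lambda\tilde C-B\Lambda C\|\le L\delta$. ∎

We now define the new factor. For $0<t<1-c^2$, let
$$\sigma(t)=\frac t{t+c^2}-t,\qquad \omega(t)=\max\Big\{0,\ \sigma(t)-\frac{1-t}2\Big\},\qquad \varphi(t)=\sigma(t)-\frac{\omega(t)^2}{\sigma(t)},$$
and set
$$\rho(c)=c\,\Big(\max_{0<t<1-c^2}\varphi(t)\Big)^{-1/2}.\tag{2.4}$$

**Proposition 2.2.** *For $c\in(0,1)$, the maximum in (2.4) is attained and the following hold.*

1. $\max\{\frac{2c}{\sqrt3},\frac c{1-c}\}\le\rho(c)\le\frac2{\sqrt3}\cdot\frac c{1-c}$.
2. $\rho(c)=\frac c{1-c}$ *if* $c\ge\frac{3-\sqrt5}2$.
3. $\rho(c)<\frac{2c-c^2}{1-c}$. *Moreover, $\rho(c)<1$ if and only if $c<\frac12$.*

*Proof.* Since $0<\sigma<1-t$, we have $0\le\omega\le\sigma/2$, and so $\frac34\sigma\le\varphi\le\sigma$. The concave function $\sigma$ vanishes at both ends of the interval, so $\varphi$ attains its maximum. The maximum of $\sigma$ is $(1-c)^2$, attained at $t=c(1-c)$.

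If $\omega=0$, then $\varphi\le\frac12$. Otherwise $\varphi=(1-t)-(1-t)^2/(4\sigma)\le\frac34$. These bounds prove item 1.

At $t=c(1-c)$, we have $\omega=0$ exactly when $c^2-3c+1\le0$. This proves item 2. Item 3 follows from item 2 when $c\ge(3-\sqrt5)/2$, and from item 1 otherwise. ∎

The following table compares the two factors, with rounded values.

| $c$ | 0.1 | 0.2 | 0.3 | 0.382 | 0.45 |
|---|---|---|---|---|---|
| $(2c-c^2)/(1-c)$ | 0.21 | 0.45 | 0.73 | 1.00 | 1.27 |
| $\rho(c)$ | 0.12 | 0.26 | 0.44 | 0.62 | 0.82 |

The next lemma is the main estimate of this section. It uses the fact that the same matrix $\Lambda_0$ determines both the length of the step and part of the new residual.

**Lemma 2.3.** *Let $\|B\|\,\|C\|\le c$, and let $\Lambda_0,\Lambda_1$ be diagonal with entries in $[0,1]$. For $d,h\in\mathbb R^n$, put $e=B\Lambda_0Cd$ and $p=d-e$. If $h^Tp\ge0$, then*
$$\|B\Lambda_1C(d+h)-e\|\le\rho(c)\|p+h\|.$$

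*Proof.* Rescale so that $\|B\|\le c$ and $\|C\|\le1$. Let $t$ maximize $\varphi$, and evaluate $\sigma,\omega,\varphi$ at $t$. Put $\nu=\sigma+t=t/(t+c^2)$, so that $c^2/t=(1-\nu)/\nu$. Define the positive definite matrix and quadratic form
$$\Sigma=\begin{pmatrix}\sigma&-\omega&0\\-\omega&\sigma&0\\0&0&t\end{pmatrix},\qquad S(\xi)=\xi^T\Sigma^{-1}\xi=\frac{\xi_1^2+\xi_2^2+2(\omega/\sigma)\xi_1\xi_2}{\varphi}+\frac{\xi_3^2}t .$$
We claim that, for all $\xi\in\mathbb R^3$ and $\lambda_0,\lambda_1\in[0,1]$,
$$\big(\lambda_1(\xi_1+\xi_2+\xi_3)-\lambda_0(\xi_2+\xi_3)\big)^2+\frac{c^2}t\lambda_0^2(\xi_2+\xi_3)^2\le S(\xi).\tag{2.5}$$
The left side is convex in $(\lambda_0,\lambda_1)$ and vanishes at $(0,0)$. It therefore suffices to check the other three vertices. Recall that $(v^T\xi)^2\le(v^T\Sigma v)S(\xi)$ for every $v$.

- At $(0,1)$, take $v=(1,1,1)^T$. Then $v^T\Sigma v=2\sigma-2\omega+t\le1$.
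- At $(1,0)$, take $v=(0,1,1)^T$. Then $(1+c^2/t)\,v^T\Sigma v=(1+c^2/t)\nu=1$.
- At $(1,1)$, the left side is $\|V\xi\|^2$, where $V$ has rows $(1,0,0)$ and $\frac c{\sqrt t}(0,1,1)$. The matrix $I-V\Sigma V^T$ has positive diagonal entries $1-\sigma$ and $\nu$. Its determinant is $(1-\sigma)\nu-\omega^2(1-\nu)/\nu$, which is nonnegative because $\omega\le\sigma\le\nu$. Hence $\|V\Sigma^{1/2}\|\le1$, as required.

Let $z=\Lambda_1C(d+h)-\Lambda_0Cd$. Apply (2.5) to $\xi=((Ch)_i,(Cp)_i,(Ce)_i)$ with the $i$th diagonal entries of $\Lambda_0,\Lambda_1$, and sum over $i$. Since $S$ is a sum of squares of linear forms and $\|C\|\le1$, removing $C$ from the right side can only increase it. Thus
$$\|z\|^2+\frac{c^2}t\|\Lambda_0Cd\|^2\le\frac{\|h\|^2+\|p\|^2+2(\omega/\sigma)h^Tp}{\varphi}+\frac{\|e\|^2}t.$$
Now $\|e\|\le c\|\Lambda_0Cd\|$, $\omega\le\sigma$ and $h^Tp\ge0$. Hence $\|z\|^2\le\|p+h\|^2/\varphi$. The vector to be estimated is $Bz$, so the proof is complete. ∎

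**Theorem 2.4.** *Let Assumption 2.1 hold with $c<1/2$. Let $\hat c<1$ and $\delta>0$ satisfy*
$$\mathcal B(\delta,u^*)\subseteq D,\qquad \rho(c)+6L\delta\le\hat c.$$
*If $u_0,u_1\in\mathcal B(\delta/3,u^*)$, then Anderson(1) and EDIIS(1) converge to $u^*$, and*
$$\|F(u_{k+1})\|\le\hat c\,\|F(u_k)\|,\qquad k=1,2,\ldots.\tag{2.6}$$
*For the standard start, (2.6) also holds at $k=0$.*

*In particular, every $\hat c\in(\rho(c),1)$ is a local q-factor. If $H,Q$ are affine and $D=\mathbb R^n$, then (2.6) holds with $\hat c=\rho(c)$ for all $u_0,u_1$.*

*Proof.* We argue by induction. Suppose that $u_{k-1},u_k\in\mathcal B(\delta,u^*)$ and $r_k\le\delta/2$, as is the case for $k=1$. By (2.3), $u_{k+1}\in\mathcal B(\delta,u^*)$ and $\|d_k\|,\|d_k+h_k\|\le2r_k$. Lemma 2.1 gives
$$e_k=B\Lambda_0Cd_k+\eta_0,\qquad G_{k+1}-G_k=B\Lambda_1C(d_k+h_k)+\eta_1,$$
with $\|\eta_0\|,\|\eta_1\|\le2L\delta r_k$.

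Let $d=(I-B\Lambda_0C)^{-1}p_k$. Since $(I-B\Lambda_0C)d_k=p_k+\eta_0$, we have $\|d_k-d\|\le4L\delta r_k$. By (2.1),
$$F_{k+1}=\big[B\Lambda_1C(d+h_k)-B\Lambda_0Cd\big]+B(\Lambda_1-\Lambda_0)C(d_k-d)+\eta_1-\eta_0 .$$
By (2.2) and Lemma 2.3, the bracket has norm at most $\rho(c)r_k$. Each of the other three terms has norm at most $2L\delta r_k$. This proves (2.6) and closes the induction.

The standard start gives $r_1\le cr_0\le\hat cr_0$. For affine data, $L=0$ and $\delta$ is arbitrary. ∎

Apart from the requirement $\mathcal B(\delta,u^*)\subseteq D$, the radius in Theorem 2.4 depends only on $c$, $\hat c$ and $L$. No theorem of this form can have a smaller factor.

**Theorem 2.5.** *Let $c\in(0,1)$ and $\delta>0$.*

1. *For every $\hat c<\rho(c)$, there are a problem (1.1) with $n=l=2$, $Q=I$, $H$ affine and $c_H=c$, and points $u_0,u_1\in\mathcal B(\delta,u^*)$, for which both methods give $r_2>\hat c\,r_1$.*
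2. *If $c\ge(3-\sqrt5)/2$, there are a scalar problem of the same kind and $u_0\in\mathcal B(\delta,u^*)$ for which Anderson(1) with the standard start gives $r_2=\rho(c)r_1>0$.*

*Proof.* Multiplying $\Omega$, the constant term of $H$, and the initial points by a positive number multiplies $u^*$ and all iterates by that number. We may therefore ignore $\delta$.

For item 1, keep the notation of the proof of Lemma 2.3 and put $m=\sqrt{\omega\sigma}/(\sigma-\omega)$. The function $\varphi$ is continuously differentiable, with
$$\varphi'=\sigma'(1-\omega/\sigma)^2-\omega/\sigma,\qquad \sigma'=c^2\nu^2/t^2-1.$$
At the maximizer this gives $t^2(1+m^2)=c^2\nu^2$. Also $m(2\sigma-2\omega+t)=m$, whether or not $\omega=0$. Set
$$h=(-\omega,\sqrt{\omega\sigma})^T,\quad p=(\sigma,\sqrt{\omega\sigma})^T,\quad e=t(1,m)^T,\quad d=p+e.$$
Then $h^Tp=0$, $\|e\|=c\nu$ and $d+h=(\nu-\omega,m)^T$. Let $M$ be $c$ times a rotation, chosen so that $M(\nu,0)^T=e$. Define
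$$\Omega=[\nu-\omega,\infty)\times(-\infty,m],\qquad G(u)=M(P_\Omega(u)-P_\Omega(0))+p+h.$$

Take $u_1=0$ and $u_0=Td$, and let $T\to\infty$. Then $F_1=p+h$, $G_0=Te+O(1)$ and $F_0=-Tp+O(1)$. Hence $T\alpha_1\to1$ for both methods, and
$$u_2\to d+h,\qquad F_2\to M(0,m)^T-e=M(-\nu,m)^T.$$
The triples $(h_i,p_i,e_i)^T$, $i=1,2$, equal $\Sigma(0,1,1)^T$ and $m\Sigma(1,1,1)^T$. Adding the values of $S$ at these triples gives
$$r_1^2/\varphi+\|e\|^2/t=\nu+m^2.$$
Since $\|e\|^2/t=\nu(1-\nu)$, it follows that $r_1^2=\varphi\,(\nu^2+m^2)$. Thus $r_2/r_1\to c/\sqrt\varphi=\rho(c)$.

For item 2, take $G(u)=c\max\{u,c\}$ and $u_0=1$. Then $u_1=c$, $\alpha_1=-c/(1-c)$ and $u_2=0$. So $r_1=c(1-c)$ and $r_2=c^2$. ∎

**Remark 2.1.** Theorem 2.5 does not exclude a smaller factor on a neighborhood that depends on $\Omega$. Example 4.1 shows that the leading term $2c/\sqrt3$ is optimal even then, and even for the standard start.

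## 3. r-linear convergence for larger contraction factors

For $c>1/2$ a single step can increase the residual, so we consider several steps together. We use the identity
$$(1-\gamma)\|z-z_0\|^2+\gamma\|z-z_1\|^2=\|z-(1-\gamma)z_0-\gamma z_1\|^2+\gamma(1-\gamma)\|z_1-z_0\|^2.\tag{3.1}$$

### 3.1. Anderson(1)

Let $\theta=\sqrt{199/200}$. We have not tried to optimize this constant.

**Lemma 3.1.** *Let $k\ge1$, and let $u_{k-1},\ldots,u_{k+2}$ be consecutive iterates of Anderson(1). Suppose that $G(u)=Au+N(u)$ on a set containing them, where $A$ is a matrix with $\|A\|\le\frac38$ and $N$ is $\frac38$-Lipschitz. Then*
$$\min\{r_{k+1},r_{k+2}\}\le\theta r_k.$$

*Proof.* If $r_k=0$, then $r_{k+1}=0$. Otherwise we scale so that $r_k=1$. Write
$$f=F_k,\quad s=u_{k+1}-u_k,\quad\gamma=1-\alpha_{k+1},\quad h=h_{k+1},\quad w=f-h=\gamma(F_k-F_{k+1}).$$
Then $w^Th=0$ and $u_{k+2}=u_k+\gamma s+h$.

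We first locate $s$. Since $h_k^T(f-h_k)=0$, we have $\|h_k-f/2\|=\frac12$. The mapping $G$ is $\frac34$-Lipschitz, so (2.1) yields
$$\|s-f\|\le\tfrac34\|s-h_k\|\le\tfrac34\big(\|s-f/2\|+\tfrac12\big).\tag{3.2}$$
Square this and use $(X+\frac12)^2\le(1+\lambda)X^2+\frac14(1+\lambda^{-1})$. The choices $\lambda=\frac17$ and $\lambda=\frac12$ give
$$5\|s\|^2-4\le19f^Ts,\qquad 20\|s\|^2+47\le148f^Ts.$$
Consequently,
$$\|s-\tfrac{19}{10}f\|\le\tfrac{21}{10},\qquad \tfrac3{10}\le\|s\|\le4,\qquad f^Ts\ge\tfrac25\|s\|.\tag{3.3}$$
With $N_j=N(u_j)$, we also have
$$F_{k+2}=Ah+N_{k+2}-(1-\gamma)N_k-\gamma N_{k+1}.\tag{3.4}$$

*Case 1: $\gamma>1$.* Since $\|F_{k+1}-F_k\|\ge\|s\|/4\ge\frac3{40}$, orthogonality gives
$$r_{k+1}^2=1-(2\gamma-1)\|F_{k+1}-F_k\|^2\le\theta^2.$$

*Case 2: $0\le\gamma\le1$.* Write $\|N_{k+1}-N_k\|=\frac38\tau\|s\|$ with $\tau\in[0,1]$. Apply (3.1) to the values of $N$ and to the iterates. Then (3.4) gives
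$$r_{k+2}\le\tfrac38\Big(\|h\|+\sqrt{\|h\|^2+\gamma(1-\gamma)(1-\tau^2)\|s\|^2}\Big).$$
Since $2(5-3\tau)-9(1-\tau^2)=(3\tau-1)^2$, we have
$$s^Tw=\gamma s^T\big(s-(G_{k+1}-G_k)\big)\ge\gamma\,\tfrac{5-3\tau}8\|s\|^2\ge\tfrac9{16}\gamma(1-\tau^2)\|s\|^2.$$
On the other hand, (3.3) and $f^Tw=\|w\|^2=1-\|h\|^2$ give
$$s^Tw\le\tfrac{19}{10}\|w\|^2+\tfrac{21}{10}\|w\|\le4(1-\|h\|^2)+\tfrac{21}{40}.$$
Using $\gamma(1-\gamma)\le\frac\gamma2+\frac1{16}$ and $\|s\|\le4$, we bound the expression under the square root by
$$\|h\|^2+\tfrac89s^Tw+1\le\tfrac{226}{45}-\tfrac{23}9\|h\|^2.$$
The Cauchy–Schwarz inequality now yields
$$r_{k+2}^2\le\tfrac9{64}\big(1+\tfrac9{23}\big)\tfrac{226}{45}<\tfrac{63}{64}<\theta^2.$$

*Case 3: $\gamma<0$.* Put $d=\gamma s$ and $\tau=\|d\|$. Then
$$f^Td\le-\tfrac25\tau,\qquad\|d-w\|=|\gamma|\,\|G_{k+1}-G_k\|\le\tfrac34\tau.$$
Since $\|w-f/2\|=\frac12$, we get $\|d-f/2\|\le\frac12+\frac34\tau$. Squaring shows that $\tau\le\frac45$. Moreover, $d^Th=d^Tf-d^Tw\le-\frac25\tau-\frac14\tau^2$, so
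$$\|d+h\|^2\le1-\tfrac45\tau+\tfrac12\tau^2\le1-\tfrac25\tau\le(1-\tfrac\tau5)^2.$$
By (3.4),
$$r_{k+2}\le\tfrac38\big(\|h\|+\|d+h\|+\tau\big)\le\tfrac38\big(2+\tfrac45\tau\big)\le0.99<\theta.\qquad∎$$

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose that $\mathcal B(\delta,u^*)\subseteq D$ and $c+2L\delta\le\frac34$. If $u_0,u_1\in\mathcal B(\delta/63,u^*)$, then Anderson(1) converges to $u^*$, and*
$$\|F(u_k)\|\le6\,\theta^{(k-2)/2}\|F(u_1)\|,\qquad k\ge1.$$
*Thus Anderson(1) is locally r-linearly convergent for every $c<\frac34$. If $H,Q$ are affine, $D=\mathbb R^n$ and $c\le\frac34$, the estimate holds for all $u_0,u_1$.*

*Proof.* Let $A=\frac12BC$, so that $\|A\|\le\frac38$. In Lemma 2.1 we have $\|\Lambda-\frac12I\|\le\frac12$. Hence $N(u)=G(u)-Au$ has Lipschitz constant at most $\frac c2+L\delta\le\frac38$ on $\mathcal B(\delta,u^*)$.

Suppose that $u_{k-1},u_k$ lie in this ball and $r_k\le\delta/36$, as is the case for $k=1$. By (2.3), $r_{k+1}\le6r_k$, and $u_{k+1},u_{k+2}$ also lie in the ball. Lemma 3.1 therefore produces, by induction, indices $k_0=1$ and $k_{j+1}\in\{k_j+1,k_j+2\}$ with $r_{k_j}\le\theta^jr_1$.

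Every $k\ge1$ equals $k_j$ or $k_j+1$ for some $j$. For that $j$ we have $k\le2j+2$ and $r_k\le6\theta^jr_1$. ∎

**Remark 3.1.** The global statement uses only that $2P_\Omega-I$ is nonexpansive. It therefore remains true for the projection onto any closed convex set, and for the proximal mapping of any proper closed convex function.

### 3.2. EDIIS(1)

In this subsection $G$ need not have the form (1.1). The proofs are valid in any real Hilbert space.

**Theorem 3.3.** *Let $D$ be closed and convex, and let $G:D\to D$ be a contraction with factor $c\in[\frac12,1)$. For every $u_0\in D$, EDIIS(1) with the standard start satisfies*
$$\|F(u_k)\|\le c^k\|F(u_0)\|,\qquad\|u_k-u^*\|\le\frac{1+c}{1-c}\,c^k\|u_0-u^*\|,\qquad k\ge0.\tag{3.5}$$

The idea is that a step can be worse than a Picard step only if the Lipschitz inequality for the two stored points has slack. That slack has already reduced the residual in an earlier step.

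All iterates lie in $D$ by convexity. We may assume $r_0>0$. Set
$$x=c^2,\qquad\kappa=\frac1{4(2-x)},\qquad R_k=c^kr_0,$$
and, for $k\ge1$,
$$s_k=\|u_k-u_{k-1}\|,\quad g_k=\|G_k-G_{k-1}\|,\quad\epsilon_k=\|u_k-G_{k-1}\|,\quad\Delta_k=\|F_k-F_{k-1}\|.$$
The slack is $q_k=xs_k^2-g_k^2\ge0$. The standard start gives
$$s_1=r_0,\qquad\epsilon_1=0,\qquad r_1^2+q_1=R_1^2.\tag{3.6}$$

**Lemma 3.4.** *Let $k\ge1$, $\alpha=\alpha_k$ and $W_k=x\|h_k\|^2+\alpha(1-\alpha)q_k$. Then*
$$r_k\le g_k+\epsilon_k,\qquad\epsilon_{k+1}=\alpha g_k,\qquad s_{k+1}\le(1-\alpha)r_k+\alpha\epsilon_k,\tag{3.7}$$
$$(1-x)q_k\le x\Delta_k^2,\qquad r_k^2\ge\|h_k\|^2+\alpha^2\Delta_k^2,\tag{3.8}$$
$$r_{k+1}^2+(1-\alpha)q_{k+1}\le W_k\le xr_k^2+\big(\alpha-(2-x)\alpha^2\big)q_k\le xr_k^2+\kappa q_k.\tag{3.9}$$
*In addition, the following hold.*

- *(a) If $\alpha>0$, then $r_{k-1}^2=\|h_k\|^2+(1-\alpha)^2\Delta_k^2$. If $\alpha>\frac12$, then $r_k\ge r_{k-1}$. If $\alpha>\frac37$, then $r_k\ge\frac34r_{k-1}$.*
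- *(b) If $\alpha_{k+1}>\frac12$, then $\alpha\le x$ and $(1-x)r_k^2\le(\alpha-(2-x)\alpha^2)q_k\le\kappa q_k$.*
- *(c) If $\alpha_{k+1}>\frac37$ and $c\le\frac34$, then $\alpha\le\frac{16x}{9+7x}$.*

*Proof.* The relations (3.7) follow from the triangle inequality and the identities
$$u_{k+1}-G_k=\alpha(G_{k-1}-G_k),\qquad u_{k+1}-u_k=(1-\alpha)F_k+\alpha(G_{k-1}-u_k).$$
The first inequality in (3.8) follows from $\Delta_k\ge s_k-g_k\ge0$ and
$$x(s_k-g_k)^2-(1-x)q_k=(xs_k-g_k)^2.$$
The second is (2.2).

By (3.1),
$$(1-\alpha)s_{k+1}^2+\alpha\|u_{k+1}-u_{k-1}\|^2=\|h_k\|^2+\alpha(1-\alpha)s_k^2,$$
$$(1-\alpha)g_{k+1}^2+\alpha\|G_{k+1}-G_{k-1}\|^2=r_{k+1}^2+\alpha(1-\alpha)g_k^2.$$
Subtract the second identity from $x$ times the first, and use the Lipschitz inequality for $u_{k+1}$ and $u_{k-1}$. This proves the first inequality in (3.9). The second follows from (3.8), and the third by maximizing over $\alpha$.

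The identity in (a) is trivial for $\alpha=1$. For $0<\alpha<1$ it follows from $h_k\perp F_k-F_{k-1}$. Comparing it with (3.8) proves the rest of (a).

Finally, suppose that $r_{k+1}\ge\tau r_k$ for some $\tau\ge c$. By (3.8) and (3.9),
$$\tau^2(\|h_k\|^2+\alpha^2\Delta_k^2)\le x\|h_k\|^2+\alpha(1-\alpha)\frac x{1-x}\Delta_k^2.$$
Since $\alpha>0$ implies $\Delta_k>0$, we conclude that $\tau^2(1-x)\alpha\le x(1-\alpha)$. By (a), we may take $\tau=1$ in (b) and $\tau=\frac34$ in (c). This gives the two bounds on $\alpha$. The remaining claim in (b) follows from $r_k\le r_{k+1}$ and (3.9). ∎

*Proof of Theorem 3.3.* It suffices to prove $r_k\le R_k$. We treat two ranges of $x$.

**Range I: $\frac14\le x\le\frac12$.** We prove by induction that
$$r_k^2+\tfrac47q_k\le R_k^2,\qquad s_k\le R_{k-1},\qquad\epsilon_k\le R_k.\tag{3.10}$$
For $k=1$ this follows from (3.6). Assume (3.10) up to index $k$, and put $\alpha=\alpha_k$.

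Since $r_1<\frac34r_0$, Lemma 3.4(a) shows that $\alpha>\frac37$ is possible only for $k\ge2$. For such $k$ we write $\beta=\alpha_{k-1}$ and note that
$$x(q_{k-1}+g_{k-1}^2)=x^2s_{k-1}^2\le R_k^2.\tag{3.11}$$

*The bounds on $s_{k+1}$ and $\epsilon_{k+1}$.* By (3.7), $s_{k+1}\le R_k$. If $\alpha\le\frac12$, then $\epsilon_{k+1}\le\frac12cs_k\le\frac12R_k\le R_{k+1}$.

If $\alpha>\frac12$, Lemma 3.4(b) applies at index $k-1$, and $\beta\le x\le\frac12$. Since $s_k\le r_{k-1}+\beta g_{k-1}$, the Cauchy–Schwarz inequality and (3.11) give
$$s_k^2\le\Big(\frac{\beta-(2-x)\beta^2}{1-x}+\beta^2\Big)(q_{k-1}+g_{k-1}^2)=\frac{\beta(1-\beta)}{1-x}(q_{k-1}+g_{k-1}^2)\le R_k^2.$$
So $\epsilon_{k+1}\le cs_k\le R_{k+1}$ in this case too.

*The bound on $r_{k+1}^2+\frac47q_{k+1}$.* Since $x\ge\frac14$, we have $\kappa\le\frac47x$, and hence $W_k\le R_{k+1}^2$. By (3.9), this settles the case $\alpha\le\frac37$.

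Let $\alpha>\frac37$. Lemma 3.4(c) gives $\beta\le\frac{16x}{9+7x}$. Since $252x\le(9+7x)^2$ and $9+7x\le\frac{25}2$, it follows that
$$\beta^2\le\tfrac{64}{63}x,\qquad1-\beta\ge\tfrac{18}{25}(1-x).$$
By (3.8), Lemma 3.4(a), and (3.9) at index $k-1$,
$$(1-x)\|h_k\|^2+\big(\alpha^2-x(1-\alpha)^2\big)\Delta_k^2\le r_k^2-xr_{k-1}^2\le\kappa q_{k-1}-(1-\beta)q_k.$$
The coefficient of $\Delta_k^2$ is at least $(9-16x)/49>0$. Multiplying by $x/(1-x)$ and using (3.8), we obtain
$$x\|h_k\|^2+\Big(\frac{9-16x}{49}+\frac{18x}{25}\Big)q_k\le\frac{x\kappa}{1-x}\,q_{k-1}.$$
The coefficient of $q_k$ exceeds $\frac14\ge\alpha(1-\alpha)$. Also $\kappa/(1-x)\le\frac89x$, because $4x(1-x)(2-x)\ge\frac98$. Thus $W_k\le\frac89x^2q_{k-1}$.

Next, (3.7) gives $q_{k+1}\le x\big((1-\alpha)r_k^2+\alpha\beta^2g_{k-1}^2\big)$. Since $(\alpha-\frac37)(1-\alpha)\le\frac4{49}$ and $(\alpha-\frac37)\alpha\beta^2\le\frac47\beta^2\le\frac89x$, we get from (3.9) and (3.11)
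$$\begin{aligned}r_{k+1}^2+\tfrac47q_{k+1}&\le W_k+(\alpha-\tfrac37)q_{k+1}\\&\le\tfrac89x^2(q_{k-1}+g_{k-1}^2)+\tfrac4{49}xR_k^2\le\big(\tfrac89+\tfrac4{49}\big)R_{k+1}^2\le R_{k+1}^2.\end{aligned}$$
This proves (3.10) at index $k+1$.

**Range II: $\frac12\le x<1$.** Here $\kappa\le\frac14\le\frac x2$. Introduce the lengths
$$a_k=cs_k+\epsilon_k,\qquad b_k=s_k+\epsilon_k,$$
which satisfy $a_k\le b_k$. From (3.7) and $g_k\le cs_k$,
$$r_k\le g_k+\epsilon_k\le\sqrt{a_k^2-q_k},\qquad r_k\le g_k/c+\epsilon_k\le\sqrt{b_k^2-q_k/x}.\tag{3.12}$$
With $\alpha=\alpha_k$, (3.7) therefore gives
$$b_{k+1}\le(1-\alpha)r_k+\alpha\sqrt{a_k^2-q_k},\qquad a_{k+1}\le c\Big((1-\alpha)r_k+\alpha\sqrt{b_k^2-q_k/x}\Big).\tag{3.13}$$
By (3.12), both right sides are nondecreasing in $\alpha$. We prove the following two statements together by induction.

- $(\mathrm A_k)$: $\ r_k^2+\frac12q_k\le R_k^2$, $\ a_k\le R_{k-1}$ and $b_k\le(2-c)R_{k-1}$.
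- $(\mathrm B_k)$: if $\alpha_k>\frac12$, then $r_k^2+b_k^2\le2R_k^2$, $\ b_k\le R_{k-1}$ and $a_k\le(2-c)R_k$.

Statement $(\mathrm A_1)$ follows from (3.6). Statement $(\mathrm B_1)$ is vacuous by Lemma 3.4(a), since $r_1<r_0$. Assume $(\mathrm A_k)$ and $(\mathrm B_k)$. Then (3.9) gives $r_{k+1}^2\le W_k\le R_{k+1}^2$.

*Proof of $(\mathrm A_{k+1})$.* If $\alpha\le\frac12$, the first inequality follows from (3.9). By (3.13),
$$a_{k+1}\le\tfrac c2\big(c+(2-c)\big)R_{k-1}=R_k,\qquad b_{k+1}\le\tfrac12(1+c^{-1})R_k\le(2-c)R_k.$$
The last step is equivalent to $(2c-1)(1-c)\ge0$.

If $\alpha>\frac12$, then (3.13) and $(\mathrm B_k)$ give $a_{k+1}\le cb_k\le R_k$ and $b_{k+1}\le a_k\le(2-c)R_k$. By (3.12) at index $k+1$, (3.9) and (3.13),
$$2r_{k+1}^2+q_{k+1}\le r_{k+1}^2+a_{k+1}^2\le xr_k^2+\kappa q_k+xb_k^2-q_k\le2R_{k+1}^2.$$

*Proof of $(\mathrm B_{k+1})$.* Suppose that $\alpha_{k+1}>\frac12$. Lemma 3.4(a) and (b) give
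$$r_k\le r_{k+1}\le cR_k,\qquad\alpha\le x,\qquad(1-x)r_k^2\le\kappa q_k.\tag{3.14}$$
By (3.13) and convexity of the square,
$$b_{k+1}^2\le(1-x)r_k^2+x(a_k^2-q_k)\le xa_k^2-(x-\kappa)q_k.$$
In particular, $b_{k+1}\le ca_k\le R_k$. Two inequalities remain.

If $\alpha>\frac12$, then $(\mathrm B_k)$ gives $a_{k+1}\le b_{k+1}\le ca_k\le(2-c)R_{k+1}$, and
$$r_{k+1}^2+b_{k+1}^2\le x(r_k^2+a_k^2)-(x-2\kappa)q_k\le x(r_k^2+b_k^2)\le2R_{k+1}^2.$$

If $\alpha\le\frac12$, then (3.13), (3.14) and $(\mathrm A_k)$ give
$$a_{k+1}\le\tfrac12\Big(c+\frac{2-c}c\Big)R_{k+1}\le(2-c)R_{k+1},$$
because $(3c-2)(1-c)\ge0$. Moreover,
$$\begin{aligned}r_{k+1}^2+b_{k+1}^2&\le xr_k^2+\kappa q_k+\tfrac12(r_k^2+a_k^2-q_k)\\&\le(2x-1)(\tfrac52-x)r_k^2+\tfrac12a_k^2\\&\le\Big(x(2x-1)(\tfrac52-x)+\frac1{2x}\Big)R_k^2.\end{aligned}$$
The second line uses $q_k\ge(1-x)r_k^2/\kappa$. The third uses $r_k^2\le xR_k^2$ and $a_k^2\le R_k^2/x$. The last coefficient equals
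$$2x-\frac{(2x-1)(1-x)(1+3x-2x^2)}{2x}\le2x.$$
This proves $(\mathrm B_{k+1})$ and completes the induction. ∎

**Corollary 3.5.** *Let Assumption 2.1 hold. For every $u_0\in D$, EDIIS(1) with the standard start satisfies*
$$\limsup_{k\to\infty}\|F(u_k)\|^{1/k}\le\min\big\{\rho(c),\max\{c,\tfrac12\}\big\}<\sqrt c.$$

*Proof.* Apply Theorem 3.3 with the factor $\max\{c,\frac12\}$. In particular, $u_k\to u^*$. If $c<\frac12$, Theorem 2.4 then applies to a tail of the sequence, for every $\hat c\in(\rho(c),1)$. If $c\ge\frac12$, the minimum equals $c$. The strict inequality is clear for $c>\frac14$, and follows from Proposition 2.2 for $c\le\frac14$. ∎

## 4. Applications and examples

The minimax, complementarity and Dirichlet problems tested in [2, section 4] have reported contraction factors above $0.83$. They lie outside the range of the q-linear theorem of [2] and of the global theorem of [10]. Theorem 3.3 covers all of them, and gives EDIIS(1) the rate $c$ from every initial point without smoothing.

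The following examples show how far our statements can be strengthened.

**Example 4.1 (the leading term of $\rho$).** Let $G(u)=cU\max\{u,0\}$ on $\mathbb R^2$, where $U$ is orthogonal with second column $\frac13(2\sqrt2,-1)^T$. Take $u_0=(-\sqrt2,2)^T$ and the standard start. Then $u_1=\frac{2c}3(2\sqrt2,-1)^T$. As $c\to0$, both methods give
$$\alpha_1=\tfrac{2c}3+O(c^2),\qquad u_2=\tfrac{4c^2}3U(\sqrt2,1)^T+O(c^3).$$
Hence
$$r_2/r_1=\tfrac2{\sqrt3}c+O(c^2)=\rho(c)(1+O(c)).$$
Since $G$ is positively homogeneous, the same ratio occurs for initial points arbitrarily close to $u^*=0$.

**Example 4.2 (optimality of Theorem 3.3).** For $G(u)=c\max\{u,0\}$ on $\mathbb R$ and $u_0>0$, EDIIS(1) chooses $\alpha_k=0$ at every step. Thus $r_k=c^kr_0$, and the residual bound in (3.5) is attained for all $k$.

Some lower bound on $c$ is needed in Theorem 3.3. Indeed, for $G(u)=-c|u|$ and $u_0=1$, we have $\alpha_1=c+O(c^2)$ and $r_2/r_0=2c^2+O(c^3)$ as $c\to0$.

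**Example 4.3 (Theorem 3.2 does not extend to all $c<1$).** Let
$$a=\tfrac{90}{91},\qquad f=\tfrac5{\sqrt{149\cdot91}},\qquad b=\tfrac{450}{301}f,\qquad G(y,z)=(ay,\ b|y|).$$
This mapping has the form (1.1) with
$$Q(y,z)=(ay,\sqrt2by,\sqrt2by),\quad\Omega=\mathbb R\times[0,\infty)\times(-\infty,0],\quad H(w)=\Big(w_1,\frac{w_2-w_3}{\sqrt2}\Big).$$
Here $c^2=a^2+4b^2<0.995$ and $u^*=0$. Consider
$$u_k=(\tfrac32)^k\big((-1)^k,\ \tfrac{149}{450}b\big),\qquad F_k=(\tfrac32)^k\big(-\tfrac{(-1)^k}{91},\ f\big).$$
For $\alpha=\frac{151}{100}$, the vector $(1-\alpha)F_1+\alpha F_0=(-\frac1{40},\frac{149}{200}f)$ is orthogonal to $F_1-F_0=(\frac5{182},\frac f2)$. Also $(1-\alpha)G_1+\alpha G_0=u_2$.

The mapping $G$ commutes with positive scalings and with $(y,z)\mapsto(-y,z)$. Therefore $\{u_k\}$ and all its positive multiples are Anderson(1) sequences. They diverge from pairs $u_0,u_1$ arbitrarily close to $u^*$. These pairs are not standard starts.

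## 5. Conclusions

For the composite max problem, Theorems 2.4 and 2.5 identify $\rho(c)$ as the exact one-step factor of Anderson(1) and EDIIS(1) on neighborhoods independent of the box. They also identify $c<1/2$ as the corresponding range of q-linear convergence. Theorem 3.2 carries the r-linear convergence of Anderson(1) past the threshold for general contractions, up to $c<3/4$. Theorem 3.3 shows that, for $c\ge1/2$, EDIIS(1) has exactly the worst-case residual bound of Picard iteration, globally and without differentiability.

We have not determined the largest range of $c$ in which Anderson(1) converges for (1.1). We also do not know whether EDIIS(1) has r-factor $c$ for (1.1) when $c<1/2$.
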